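\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A local limit theorem for martingales\\ with deterministic terminal covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a local limit theorem for martingales in $\R^d$ whose conditional covariances add up to a deterministic matrix and whose increments are bounded, or satisfy a conditional exponential moment condition. After Gaussian smoothing at any scale $a\geq C\sqrt d$, measured in units of the size of the increments, the density in the central zone agrees with the normal density up to a factor $\exp(O(d^{3/2}/a))$, however long the martingale is. This is sharp in both $a$ and $d$. Under the same assumptions we obtain a sharp small-ball inequality, and a Berry--Esseen bound for convex sets with the optimal single logarithm.
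\end{abstract}

\section{Introduction}

Let $S_k=X_1+\dots+X_k$, $0\leq k\leq n$, be a square integrable martingale in $\R^d$ with respect to a filtration $(\cF_k)$, and put
\[
 v_k:=\E(X_kX_k^\top\mid\cF_{k-1}),\qquad V_k:=v_1+\dots+v_k .
\]
We work with two assumptions. The first is that, for a non-random matrix $\Sigma$,
\begin{equation}\label{V}
 V_n=\Sigma\qquad\text{almost surely.}
\end{equation}
The individual $v_k$ may be random and singular. The second is a conditional, directional form of a condition of Sakhanenko \cite{Sak}: for some $\delta>0$, all $k$ and all unit vectors $u$,
\begin{equation}\label{S}
 \E\bigl(|\ip u{X_k}|^3e^{|\ip u{X_k}|/\delta}\bigm|\cF_{k-1}\bigr)\leq\delta\,u^\top v_ku
 \qquad\text{almost surely.}
\end{equation}
It holds if $|X_k|\leq\delta/2$. It also holds, with $\delta$ independent of $d$, for vectors of independent random signs, whose length is $\sqrt d$.

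Much is known about global normal approximation under \eqref{V}. For $d=1$, bounded increments and $\Sigma=n$, Bolthausen \cite{Bol} found the rate $n^{-1/2}\log n$ in the Kolmogorov distance and proved it to be optimal. R\"ollin \cite{Rol} obtained explicit Wasserstein bounds of this order under conditions on the conditional third moments. Cram\'er-type results for the tails are in \cite{GH,FGL}. For vector martingales there are recent bounds in Wasserstein distances \cite{FKS,Wp} and over rectangles \cite{SuSun,WLKR}. Over convex sets, \cite{Conv} gives a bound of order $Md^{5/4}n^{-1/2}\log^3n$, where $M$ is a conditional third moment parameter.

Far less is known locally. If $\Sigma=nI$, a ball of radius $r$ should have probability of order $r^dn^{-d/2}$, and for small $r$ this is below the error in any Berry--Esseen bound. For independent summands such probabilities are the subject of the local limit theorem \cite{Sto,Ric}, whose proof rests on the product form of the characteristic function. For martingales, the classical local limit theorem can fail \cite{EV}. If \eqref{V} is dropped, then $\Prob(S_n=0)$ can be polynomially larger than $n^{-1/2}$, even for bounded real increments with conditional variances bounded away from zero \cite{GPZ}. The closest positive result known to us is due to Lee, Peres and Smart \cite{LPS}. They proved $\Prob(|S_n|\leq r)=O(rn^{-1/2})$ for $r\geq1$ and bounded increments in a Hilbert space with $\tr v_k=1$ for every $k$.

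We show that \eqref{V} and \eqref{S} alone imply a local limit theorem. In fixed dimension it holds on every scale that is large compared with $\delta$ (Corollary~\ref{cor:stone}), and lattice walks show that one cannot go further. Its quantitative form, Theorem~\ref{thm:main}, has absolute constants and the optimal dependence on $d$. One consequence is that, for $|X_k|\leq1$ and $\Sigma=s^2I$ with $s^2\geq d$, the largest possible atom of $S_n$ is $(d/s^2)^{d/2}e^{O(d)}$. Another is an extension of Bolthausen's theorem to convex sets in $\R^d$ with no additional logarithms. To our knowledge, Theorem~\ref{thm:main} is new even for $d=1$.

From \cite{Bol,Rol} we take Gaussian smoothing and the observation that, under \eqref{V}, the remaining covariance $\Sigma-V_k$ is predictable. A normal density with this covariance, evaluated at $S_k$, is then nearly a martingale. The difficulty is that the error in each step has to be small relative to this density, and that the remaining covariance can be very thin in directions which depend on the past. We therefore follow the densities at all dyadic smoothing scales together. A weighted geometric mean of them has a second-order drift of known sign, as in the theory of Hellinger processes \cite[Chapter~IV]{JS}, and this drift absorbs the third-order Lindeberg errors scale by scale. What is left is controlled by a recursion over stopped martingales. Recursive arguments in this setting go back to \cite{Bol}, and suprema over stopped sums are also used in \cite{Conv}.

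\section{Main results}

We identify a scalar with the corresponding multiple of the identity matrix. We write $\phi_\Gamma$ for the density of $\N(0,\Gamma)$, $|x|_\Gamma:=(x^\top\Gamma x)^{1/2}$, and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants. Let $Z$ be a standard normal vector independent of $\cF_n$, and let
\[
 p_a(x):=\E\,\phi_{a^2}(x-S_n)
\]
be the density of $S_n+aZ$.

\begin{theorem}\label{thm:main}
Assume \eqref{V} and \eqref{S}. For $a>0$ and $x\in\R^d$, put
\[
 \theta:=(\Sigma+a^2)^{-1}x,\qquad
 \eps:=\delta\Bigl(\frac{d^{3/2}}a+|\theta|\,|\theta|_\Sigma^2\Bigr).
\]
There are absolute constants $c$ and $C$ such that, if $\delta|\theta|\leq c$ and $\eps\leq cd$, then
\begin{equation}\label{main}
 \Bigl|\log\frac{p_a(x)}{\phi_{\Sigma+a^2}(x)}\Bigr|\leq C\eps .
\end{equation}
Moreover, if $a\geq\delta\sqrt d/c$, then
\begin{equation}\label{sup}
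 \sup_{y\in\R^d}p_a(y)\leq\exp\bigl(C\delta d^{3/2}/a\bigr)\,\phi_{\Sigma+a^2}(0).
\end{equation}
\end{theorem}

If $\Sigma=nI$, then $\eps\leq\delta(d^{3/2}/a+|x|^3/n^2)$. The second term is Cram\'er's correction, which is already present for independent summands. The first term is shown to be optimal in Theorem~\ref{thm:sharp}.

\begin{proof}
By scaling we take $\delta=1$. Throughout, $|\theta|\leq c$ and $\eps\leq cd$, so that $\sqrt d/a\leq c$. We shall choose a large absolute constant $M$, then $L\geq1$ depending on $M$, and finally $c$. Within this proof, constants denoted by $C$ or $C_0$, or implied by $O(\cdot)$, do not depend on $M$, $L$ or $c$.

\medskip\noindent\emph{Step 1: Preliminaries.}
Let $\psi(t):=|t|^3e^{|t|}$, a convex function. We use regular conditional distributions. By Fatou's lemma, \eqref{S} then holds for all $u$ simultaneously, and by Jensen's inequality it gives $\|v_k\|\leq1$. Hence, if $Y$ has either the conditional law of $X_k$ given $\cF_{k-1}$ or the law $\N(0,v_k)$,
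\begin{equation}\label{mom}
 \E\psi(\ip uY)\leq C|u|\,|u|_{v_k}^2\quad(|u|\leq1),
 \qquad
 \E|\ip uY|^3\leq C|u|\,|u|_{v_k}^2\quad(u\in\R^d).
\end{equation}
Taylor's formula and \eqref{S} also give $\E(e^{\ip u{X_k}}\mid\cF_{k-1})\leq\exp(|u|^2_{v_k})$ for $|u|\leq1$, so that
\begin{equation}\label{mgf}
 \E e^{\ip u{S_k}}\leq\exp(|u|_\Sigma^2)\qquad(|u|\leq1).
\end{equation}

For $j\geq0$ and $0\leq k\leq n$, define
\[
 a_j:=2^ja,\qquad R_k:=\Sigma-V_k,\qquad A_{j,k}:=(R_k+a_j^2)^{-1},\qquad B_{j,k}:=A_{j,k}-A_{j+1,k}.
\]
These matrices are predictable and positive semidefinite, with $\|B_{j,k}\|\leq a_j^{-2}$ and $A_{j,k}=\sum_{l\geq j}B_{l,k}$. Put
\[
 \lambda_j:=2^{-j/2}\frac{\sqrt d}a,\qquad
 b_k:=|\theta|\,|\theta|^2_{v_k}+\sum_{j\geq0}\lambda_j\tr(B_{j,k}v_k),\qquad
 \beta_k:=b_1+\dots+b_k .
\]
We claim that
\begin{equation}\label{budget}
 \beta_n\leq C\eps\qquad\text{almost surely.}
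\end{equation}
Let $t\geq1$, $P=R_k+t$, $v=v_k$ and $0\leq r\leq1$. In the identity
\[
 P^{-1}v^{1/2}=(P+rv)^{-1}v^{1/2}\bigl(I+rv^{1/2}P^{-1}v^{1/2}\bigr)
\]
the last factor has norm at most $2$. Thus $\tr(P^{-2}v)\leq4\tr((P+rv)^{-2}v)$, and integration over $r$ gives $\tr(P^{-2}v)\leq4\tr(P^{-1}-(P+v)^{-1})$. Since $P+v=R_{k-1}+t$, the sum of these bounds over $k$ telescopes and is at most $4d/t$. Now $B_{j,k}=\int_{a_j^2}^{4a_j^2}(R_k+t)^{-2}\,dt$, so $\sum_k\tr(B_{j,k}v_k)\leq4d\log4$ for every $j$. This proves \eqref{budget}.

\medskip\noindent\emph{Step 2: The comparison processes.}
Fix $y\in\R^d$, let $z_k:=S_k-V_k\theta-y$, and define
\[
 u_{j,k}:=\exp\bigl(\ip\theta{S_k}-\tfrac12|\theta|^2_{V_k}\bigr)\,
 \frac{\phi_{R_k+a_j^2}(z_k)}{\phi_{\Sigma+a_j^2}(0)} .
\]
We have $u_{j,0}\leq1$, with equality if $y=0$. Since $R_n=0$, completing the square gives
\begin{equation}\label{end}
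 \E u_{0,n}=\frac{p_a(x)}{\phi_{\Sigma+a^2}(x)}\quad\text{if $y=0$},
 \qquad
 \E u_{0,n}=\frac{p_a(y)}{\phi_{\Sigma+a^2}(0)}\quad\text{if $\theta=0$}.
\end{equation}
A comparison of determinants shows that, for $i\leq l$,
\begin{equation}\label{ratio}
 \frac{u_{l+1,k}}{u_{i,k}}\geq2^{-d(l+1-i)}\exp\bigl(\tfrac12|z_k|^2_{B_{l,k}}\bigr).
\end{equation}
Let $\eta_j:=L\lambda_j$ for $j\geq1$. If $c$ is small enough, then
\[
 \sum_{j\geq1}\eta_j\leq\frac14,\qquad D:=d\sum_{j\geq1}j\eta_j\leq CL\eps\leq d .
\]
Put $\pi_j^\pm:=\pm\eta_j$ for $j\geq1$ and $\pi_0^\pm:=1\mp\sum_{j\geq1}\eta_j$, and define
\[
 U_k^\pm:=\prod_{j\geq0}u_{j,k}^{\pi_j^\pm},\qquad W_k:=\max_{j\geq0}2^{-j}u_{j,k}.
\]
Both are well defined, because $u_{j,k}$ has a finite positive limit as $j\to\infty$. From $2^{-dj}u_{0,k}\leq u_{j,k}\leq2^jW_k$ we get
\begin{equation}\label{compare}
 U_k^+\geq2^{-D}u_{0,k},\qquad U_k^-\leq2^Du_{0,k},\qquad
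 U_k^\pm\leq2^Du_{0,k}^{3/4}W_k^{1/4}.
\end{equation}
In the next two steps we prove that, for both signs,
\begin{equation}\label{step}
 \pm\Bigl(\E(U_k^\pm\mid\cF_{k-1})-e^{\pm C_0b_k}U_{k-1}^\pm\Bigr)\leq e^{(C-M)d}\,b_kW_{k-1}.
\end{equation}

Condition on $\cF_{k-1}$ and drop the index $k$ from $v$, $b$, $A_j$ and $B_j$. Let $X=X_k$ and $G\sim\N(0,v)$, and let $Y$ stand for either of them. Write $z_k=z+X$, where $z$ is $\cF_{k-1}$-measurable. Let $f_j(h)$, $F^\pm(h)$ and $W(h)$ be the values of $u_{j,k}$, $U_k^\pm$ and $W_k$ when $X=h$. The weight $\exp(\ip\theta G-\frac12|\theta|_v^2)$ shifts the law of $G$ by $v\theta$, so the convolution property of normal densities gives
\begin{equation}\label{harm}
 \E f_j(G)=u_{j,k-1}.
\end{equation}
With
\[
 g_A(h):=\exp\bigl(\ip{\theta-Az}h-\tfrac12|h|_A^2\bigr),\qquad A^\pm:=\sum_{j\geq0}\pi_j^\pm A_j,
\]
we have $f_j=f_j(0)\,g_{A_j}$ and $F^\pm=F^\pm(0)\,g_{A^\pm}$. Each of the matrices $A_j$ and $A^\pm$ has the form
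\begin{equation}\label{form}
 A=\sum_{l\geq0}\gamma_lB_l,\qquad0\leq\gamma_l\leq2 .
\end{equation}
Finally, let $w_l:=1/(2(l+1)(l+2))$, so that $\sum_{l\geq0}w_l=1/2$, and define the norm
\[
 \nu(h):=\sup_{l\geq0}\frac{|h|_{B_l}}{\sqrt{d(l+1)}} .
\]

\medskip\noindent\emph{Step 3: Proof of \eqref{step} when $\nu(z)\leq M$.}
Here $|B_lz|\leq M\sqrt{d(l+1)}/a_l$. By taking $c$ small we ensure that $2|B_lz|\leq w_l$ for all $l$, and that
\[
 \cE:=b+M\sum_{l\geq0}\lambda_l|B_lz|_v^2
\]
is smaller than any prescribed absolute constant. Let $A$ be as in \eqref{form}. Let $\xi=\sum_l\xi_l$, where the $\xi_l\sim\N(0,\gamma_lB_l)$ are independent of each other and of $Y$, and put
\[
 \zeta:=\ip{\theta-Az}Y+\mathrm i\ip\xi Y .
\]
Then $\E g_A(Y)=\E e^\zeta$, $\E\zeta=0$ and $\E\zeta^2=|\theta-Az|_v^2-\tr(Av)$. By convexity and \eqref{mom},
\begin{align*}
 \E\psi(\operatorname{Re}\zeta)
 &\leq\tfrac12\E\psi(2\ip\theta Y)+\sum_lw_l\,\E\psi\bigl(2\ip{B_lz}Y/w_l\bigr)\\
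 &\leq C|\theta|\,|\theta|_v^2+C\sum_lw_l^{-2}|B_lz|\,|B_lz|_v^2\leq C\cE,\\
 \E|\operatorname{Im}\zeta|^3
 &\leq C\sum_lw_l^{-2}\,\E\bigl(|\xi_l|\,|\xi_l|_v^2\bigr)
 \leq C\sum_lw_l^{-2}(\tr B_l)^{1/2}\tr(B_lv)\leq Cb .
\end{align*}
Treating the cases $|\operatorname{Re}\zeta|\leq1$ and $|\operatorname{Re}\zeta|>1$ separately, one sees that
\[
 |e^\zeta-1-\zeta-\zeta^2/2|\leq C\bigl(\psi(\operatorname{Re}\zeta)+|\operatorname{Im}\zeta|^3\bigr).
\]
Also $|\E\zeta^2|^{3/2}\leq\E|\zeta|^3\leq C\cE$. As $\cE$ is small, we can take logarithms and obtain
\begin{equation}\label{expand}
 \log\E g_A(Y)=\tfrac12\bigl(|\theta-Az|_v^2-\tr(Av)\bigr)+O(\cE).
\end{equation}

Let $m_j:=(A_0-A_j)z$. By \eqref{harm} and \eqref{expand},
\begin{align*}
 \log\frac{\E F^\pm(X)}{U^\pm_{k-1}}
 &=\log\E g_{A^\pm}(X)-\sum_{j\geq0}\pi_j^\pm\log\E g_{A_j}(G)\\
 &=\frac12\Bigl|\sum_{j\geq1}\eta_jm_j\Bigr|_v^2\mp\frac12\sum_{j\geq1}\eta_j|m_j|_v^2+O(\cE).
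\end{align*}
Here the traces cancel, and so do all terms containing $\theta-A_0z$, because $\sum_j\pi_j^\pm=1$. By the Cauchy--Schwarz inequality, $|\sum\eta_jm_j|_v^2\leq\frac14\sum\eta_j|m_j|_v^2$. Since $B_lz=m_{l+1}-m_l$ and $m_0=0$, we have $\cE\leq b+5M\sum_{j\geq1}\lambda_j|m_j|_v^2$. Therefore
\[
 \pm\log\frac{\E F^\pm(X)}{U^\pm_{k-1}}
 \leq C_0b+\Bigl(5C_0M-\frac38L\Bigr)\sum_{j\geq1}\lambda_j|m_j|_v^2
\]
for some $C_0\geq1$. The choice $L:=14C_0M$ gives \eqref{step}, even with $0$ on the right-hand side.

\medskip\noindent\emph{Step 4: Proof of \eqref{step} when $\nu(z)>M$.}
Let $t_j:=f_j(G)/\E f_j(G)$ and $\Pi^\pm:=\prod_jt_j^{\pi_j^\pm}$. Then $\Pi^+\leq\sum_j\pi_j^+t_j$ and $\Pi^-=t_0^2/\Pi^+\geq2t_0-\Pi^+$. Hence $\E\Pi^+\leq1\leq\E\Pi^-$, which by \eqref{harm} says that $\pm(\E F^\pm(G)-U_{k-1}^\pm)\leq0$. It thus suffices to bound $|\E F(X)-\E F(G)|$ for $F=F^\pm$. Since $X$ and $G$ have the same first two moments,
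\begin{equation}\label{taylor}
 |\E F(X)-\E F(G)|\leq\sum_{Y\in\{X,G\}}\E\sup_{0\leq t\leq1}\Bigl|\frac{d^3}{dt^3}F(tY)\Bigr| .
\end{equation}
Fix $h\in\R^d$ and put
\[
 \omega(h):=|\ip\theta h|+\sum_{l\geq0}\sqrt{d(l+1)}\,|h|_{B_l},\qquad\nu_t:=\nu(z+th).
\]
For $0\leq t\leq1$ we have $\nu_t\geq M-\omega(h)/d$. By \eqref{form}, the first and second derivatives of the quadratic polynomial $\log F(th)$ are at most $2(1+\nu_t)\omega(h)$ and $2\omega(h)^2$ in absolute value. So
\[
 \Bigl|\frac{d^3}{dt^3}F(th)\Bigr|\leq C(1+\nu_t)^3\omega(h)^3F(th).
\]
By \eqref{ratio} with $i=0$, and since $W\geq f_0$, we have $W(th)/f_0(th)\geq\exp(d(\nu_t^2/2-2))$. The last inequality in \eqref{compare} then gives
\[
 (1+\nu_t)^3F(th)\leq e^{Cd-d\nu_t}W(th)\leq e^{(C-M)d+\omega(h)}W(th).
\]

Next we bound $W(th)$. If the maximum defining it is attained at $j$, then \eqref{ratio} forces $|z+th|^2_{B_l}\leq4d(l+1)$ for all $l\geq j$. At such $t$ we therefore have $|\frac d{dt}\log f_j(th)|\leq2\omega(h)$. Only finitely many $j$ attain the maximum as $t$ ranges over $[0,1]$, so $W(th)\leq e^{2\omega(h)}W(0)$. By \eqref{harm} and Jensen's inequality, $u_{j,k-1}\geq f_j(0)e^{-\tr(A_jv)/2}\geq f_j(0)/2$, so $W(0)\leq2W_{k-1}$. Altogether,
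\begin{equation}\label{third}
 \sup_{0\leq t\leq1}\Bigl|\frac{d^3}{dt^3}F(th)\Bigr|\leq e^{(C-M)d}\,\psi(3\omega(h))\,W_{k-1}.
\end{equation}

Let $T_l:=3w_l^{-1}\sqrt{d(l+1)}\,B_l^{1/2}$, so that $\|T_l\|\leq1/2$ for small $c$. Take a $\frac12$-net of the unit sphere with at most $5^d$ points. As $u$ ranges over this net, $|T_lY|\leq\max_u\ip{2T_lu}Y$. By convexity and \eqref{mom},
\begin{align*}
 \E\psi(3\omega(Y))&\leq\tfrac12\E\psi(6\ip\theta Y)+\sum_lw_l\,\E\psi(|T_lY|)\\
 &\leq C|\theta|\,|\theta|_v^2+C5^d\sum_lw_l\|T_l\|\tr(T_l^2v)\leq e^{Cd}\,b .
\end{align*}
Together with \eqref{taylor} and \eqref{third}, this proves \eqref{step}.

\medskip\noindent\emph{Step 5: Conclusion.}
Let $\mu_j:=\sup_\tau\E u_{j,\tau}$, where $\tau\leq n$ ranges over stopping times, and let $\mu:=\sup_j\mu_j$. Since $u_{j,k}\leq\det(I+\Sigma/a^2)^{1/2}e^{\ip\theta{S_k}}$, \eqref{mgf} shows that $\mu<\infty$. As $(\beta_k)$ is predictable, $\tau(t):=\max\{k\leq n:\beta_k\leq t\}$ is a stopping time. By \eqref{budget},
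\[
 \E\sum_{k=1}^nb_kW_{k-1}\leq\int_0^{C\eps}\E W_{\tau(t)}\,dt\leq2C\eps\mu .
\]
We now fix $M$ so large that the expectations of the right-hand sides of \eqref{step} add up to at most $e^{-4d}\eps\mu$. Then \eqref{step} gives $\E(e^{-C_0\beta_\tau}U_\tau^+)\leq1+e^{-4d}\eps\mu$ for every $\tau$. By \eqref{budget} and \eqref{compare},
\begin{equation}\label{rec}
 \mu_0\leq e^{CL\eps}\bigl(1+e^{-4d}\eps\mu\bigr).
\end{equation}
If we replace $a$ by $a_j$ and keep $\theta$ and $y$, neither $\eps$ nor $\mu$ increases. So \eqref{rec} holds with $\mu_j$ on the left, and hence with $\mu$. Choose $c$ so small that $\eps\leq d$ and $CL\eps\leq d$. Then \eqref{rec} gives first $\mu\leq2e^d$, and then
\[
 \E u_{0,n}\leq\mu\leq e^{(CL+1)\eps}.
\]
If $y=0$, then $U_0^-=1$, and the other half of \eqref{step} gives
\[
 e^{CL\eps}\,\E u_{0,n}\geq\E\bigl(e^{C_0\beta_n}U_n^-\bigr)\geq1-e^{d}e^{-4d}\eps\mu\geq1-2\eps e^{-2d}\geq e^{-\eps}.
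\]
In view of \eqref{end}, both \eqref{main} and \eqref{sup} follow.
\end{proof}

Assumption \eqref{V} only needs to hold up to an error that is small on the scale of the smoothing.

\begin{corollary}\label{cor:robust}
Assume \eqref{S}, and assume that $\|V_n-\Sigma\|\leq\alpha^2$ almost surely for a non-random positive semidefinite $\Sigma$. Then the first assertion of Theorem~\ref{thm:main} holds, with other absolute constants, if $\eps$ is replaced throughout by
\[
 \eps':=\eps+\alpha^2\bigl(d/a^2+|\theta|^2\bigr).
\]
\end{corollary}

\begin{proof}
Note that $\alpha^2\leq ca^2$. The eigenvalues of $\Gamma:=\Sigma+\alpha^2-V_n$ lie in $[0,2\alpha^2]$. Append to the martingale conditionally normal increments with total covariance $\Gamma$, in pieces small enough to satisfy \eqref{S}. The new martingale satisfies \eqref{V} with the matrix $\Sigma+\alpha^2$. Its density after smoothing at scale $r$ is $\tilde p_r(x)=\E\phi_{\Gamma+r^2}(x-S_n)$. With $\tilde a^2:=a^2-2\alpha^2$, a pointwise comparison of normal densities gives
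\[
 (\tilde a/a)^d\,\tilde p_{\tilde a}(x)\leq p_a(x)\leq(1+2\alpha^2/a^2)^{d/2}\,\tilde p_a(x).
\]
Apply Theorem~\ref{thm:main} on both sides. The vectors $(\Sigma+a^2\pm\alpha^2)^{-1}x$ arise from $\theta$ through a matrix of norm at most $2$ that commutes with $\Sigma$, so both errors are $O(\eps')$. Finally, $\log(\phi_{\Sigma+a^2\pm\alpha^2}(x)/\phi_{\Sigma+a^2}(x))=O(\eps')$.
\end{proof}

In fixed dimension the smoothing can be removed, which yields a statement of the kind proved by Stone \cite{Sto} for random walks.

\begin{corollary}\label{cor:stone}
Fix $d$, and consider a sequence of martingales as in Corollary~\ref{cor:robust}, of points $x$ and of scales $r>0$. Let $s^2>0$ be the smallest eigenvalue of $\Sigma$, and let $t:=|\Sigma^{-1/2}x|$. Assume that, along the sequence,
\[
 \frac{\delta+\alpha}r\to0,\qquad\frac{(1+t)r}s\to0,\qquad\frac{\delta t^3}s\to0 .
\]
Then, for every bounded Borel set $K$ whose boundary has volume zero,
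\[
 \frac{\Prob(S_n\in x+rK)}{r^d\phi_\Sigma(x)}\to\operatorname{vol}(K).
\]
\end{corollary}

\begin{proof}
Let $Q(K)$ denote the left-hand side, so that $Q$ is a measure. Fix $y$, and apply Corollary~\ref{cor:robust} with $a=r$ at the point $x+ry$. There $s|\theta|\leq|\theta|_\Sigma\leq t+o(1)$, so $\delta|\theta|\to0$ and $\eps'\to0$. Also $\phi_{\Sigma+r^2}(x+ry)/\phi_\Sigma(x)\to1$. Hence
\[
 e^{-|y|^2/2}\int e^{\ip yw}\phi_1(w)\,Q(dw)=\frac{p_r(x+ry)}{\phi_\Sigma(x)}\to1 .
\]
By the continuity theorem for moment generating functions, $\phi_1\,dQ$ converges weakly to $\N(0,I)$. Now integrate $1_K/\phi_1$.
\end{proof}

The next corollary bounds the concentration function. For fixed $d$ and $\Sigma=nI$ it gives the order $(r+\delta)^dn^{-d/2}$. The bound of \cite{LPS}, which constrains only the traces of the $v_k$, is of order $n^{-1/2}$ in every dimension.

\begin{corollary}\label{cor:ball}
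Assume \eqref{V} and \eqref{S}. Then, for all $r\geq0$,
\[
 \sup_{x\in\R^d}\Prob(|S_n-x|\leq r)\leq C^d\det\Bigl(I+\frac{d\,\Sigma}{(r+\delta d)^2}\Bigr)^{-1/2}.
\]
\end{corollary}

\begin{proof}
The probability is at most $e^{r^2/(2a^2)}(2\pi a^2)^{d/2}p_a(x)$. Use \eqref{sup} with $a=(r+\delta d)/(c\sqrt d)$.
\end{proof}

Global bounds follow by adding up the local ones over all scales. Each dyadic scale contributes the same amount, which accounts for the logarithm in Bolthausen's theorem.

\begin{corollary}\label{cor:convex}
Assume \eqref{V} and \eqref{S}, and let $s^2>0$ be the smallest eigenvalue of $\Sigma$. Then, for every convex Borel set $K\subset\R^d$,
\begin{equation}\label{convex}
 \bigl|\Prob(S_n\in K)-\Prob(\Sigma^{1/2}Z\in K)\bigr|\leq Cd^{7/4}\,\frac\delta s\,\log\Bigl(e+\frac s\delta\Bigr).
\end{equation}
\end{corollary}

By the example in \cite{Bol}, the dependence on $s$ is optimal. For independent, identically distributed isotropic summands, \eqref{S} gives $\E|X_1|^3\leq\delta d^{3/2}$, and the bound of Bentkus \cite{Ben} becomes $Cd^{7/4}\delta/s$. So \eqref{convex} loses only the unavoidable logarithm against it. Compared with \cite{Conv}, we remove two logarithms, but we need exponential moments, and $\delta d^{7/4}$ takes the place of $Md^{5/4}$. Neither result contains the other.

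\begin{proof}
Take $\delta=1$. The contraction $s\Sigma^{-1/2}$ preserves \eqref{S}, so we may assume that $\Sigma=s^2I$. Let $a_0:=C_1d^{3/2}$ and $\rho:=c_1s^{4/3}$, where $C_1\geq2$ is a large and $c_1$ a small absolute constant. We may assume that $s\geq C_1d^{7/4}$, since otherwise \eqref{convex} is trivial. Put $\Delta:=d^{7/4}s^{-1}\log s$.

Write $\Phi_T$ for the measure $\N(0,TI)$ and $K^r:=\{x:\dist(x,K)\leq r\}$. Ball \cite{Ball} proved that the standard Gaussian perimeter of a convex set is at most $4d^{1/4}$. Applied to the sets $K^r$, this gives the first of the following bounds, and Pinsker's inequality gives the second. If $a\leq s$, $T\geq s^2/2$ and $|T-s^2|\leq4a^2$, then
\begin{equation}\label{gauss}
 \Phi_T(K^r\setminus K)\leq\frac{Cd^{1/4}r}s,\qquad
 d_{\mathrm{TV}}(\Phi_T,\Phi_{s^2})\leq1\wedge\frac{C\sqrt d\,a^2}{s^2}\leq\frac{Cd^{1/4}a}s .
\end{equation}

Let $a_0\leq a\leq s$, $T:=s^2+a^2$ and $Y_a:=S_n+aZ$. By Theorem~\ref{thm:main},
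\begin{equation}\label{dens}
 |p_a(x)-\phi_T(x)|\leq C\Bigl(\frac{d^{3/2}}a+\frac{|x|^3}{s^4}\Bigr)\phi_T(x)\leq C\phi_T(x)\qquad(|x|\leq\rho).
\end{equation}
By \eqref{mgf} and a $\frac12$-net of the sphere, $\Prob(|Y_a|>\rho/2)\leq5^d\exp(-cs^{2/3})\leq C/s$, where we used $d\leq s^{4/7}$. The same tail bound holds for $\Phi_T$. Hence, for measurable $g$ with $|g|\leq1$,
\begin{equation}\label{test}
 \Bigl|\E g(Y_a)-\int g\,d\Phi_T\Bigr|\leq Cd^{3/2}\Bigl(\frac1a\int|g|\,d\Phi_T+\frac1s\Bigr).
\end{equation}
Let $H(a):=\Prob(Y_a\in K)-\Phi_{s^2+a^2}(K)$. Then $|H(a)-H(2a)|$ is the left-hand side of \eqref{test} for
\[
 g(x):=1_K(x)-\Prob(x+\sqrt3\,aZ\in K).
\]
The negative part $g_-$ vanishes on $K$. Outside $K$, a separating hyperplane shows that $g_-(x)\leq\exp(-\dist(x,K)^2/(6a^2))$. By \eqref{gauss},
\[
 \int|g|\,d\Phi_T=\Phi_T(K)-\Phi_{T+3a^2}(K)+2\int g_-\,d\Phi_T\leq Cd^{1/4}a/s .
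\]
Thus $|H(a)-H(2a)|\leq Cd^{7/4}/s$. If $s/2<a\leq s$, then \eqref{test} with $g=1_K$ gives $|H(a)|\leq Cd^{3/2}/s$. Summing over $a=a_0,2a_0,4a_0,\dots$, we obtain
\begin{equation}\label{smooth}
 |H(a_0)|\leq C\Delta\qquad\text{for all convex $K$.}
\end{equation}

It remains to remove the smoothing. From now on $a=a_0$, so that $d^{1/4}a/s\leq C\Delta$. For the upper bound we may take $K$ closed and non-empty. Let $\kappa:=s^2/T$, and consider $x$ with $|x|\leq\rho/2$ and $\kappa x\notin K$. Let $w$ be the vector of length $\dist(\kappa x,K)\wedge(\rho/2)$ that points from the nearest point of $K$ towards $\kappa x$. For $y\in K$ we have $\ip w{\kappa x-y}\geq|w|^2$, and therefore
\[
 |x-y|^2\geq|x-w-y|^2+|w|^2+2a^2\ip wx/T .
\]
Together with \eqref{dens}, this yields
\[
 \E\bigl(1_K(S_n)\phi_{a^2}(x-S_n)\bigr)\leq e^{-|w|^2/(2a^2)-\ip wx/T}p_a(x-w)\leq Ce^{-|w|^2/(2a^2)}\phi_T(x).
\]
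Integrate over these $x$, using \eqref{gauss} for $\Phi_{\kappa^2T}$ and the bound $e^{-\rho^2/(8a^2)}\leq C/s$. Adding the tail probability, we get $\Prob(S_n\in K,\ \kappa Y_a\notin K)\leq C\Delta$. Now \eqref{smooth} for $\kappa^{-1}K$ and \eqref{gauss} give
\begin{equation}\label{upper}
 \Prob(S_n\in K)\leq\Phi_{s^2}(K)+C\Delta .
\end{equation}

For the lower bound, note that $\Prob(y+aZ\in K)\leq\frac12\Prob(a|Z_1|\geq\dist(y,K))$ for $y\notin K$. Hence
\[
 2\,\Prob(Y_a\in K)\leq\Prob(S_n\in K)+\Prob\bigl(S_n\in K^{a|Z_1|}\bigr).
\]
By \eqref{smooth} and \eqref{gauss}, the left-hand side is at least $2\Phi_{s^2}(K)-C\Delta$. By \eqref{upper} and \eqref{gauss}, the last term is at most $\Phi_{s^2}(K)+C\Delta$. This proves \eqref{convex}.
\end{proof}

We finish by showing that the powers of $a$ and $d$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:ball} are the right ones, even for increments of bounded length. Both examples use the fact that a martingale can point its skewness at a target.

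\begin{theorem}\label{thm:sharp}
Let $\mathcal M(d,s)$ be the class of martingales in $\R^d$, of any finite length $n$, with $|X_k|\leq1$ and $V_n=s^2I$ almost surely. There are absolute constants $c$ and $C$ such that, for every $d\geq1$, the following holds.
\begin{enumerate}
\item[(i)] If $a\geq C\sqrt d$ and $s\geq2a$, then some martingale in $\mathcal M(d,s)$ satisfies
\[
 p_a(0)\geq\exp(cd^{3/2}/a)\,\phi_{s^2+a^2}(0).
\]
\item[(ii)] For every $s>0$, some martingale in $\mathcal M(d,s)$ satisfies
\[
 \Prob(S_n=0)\geq\bigl(c\min\{1,\sqrt d/s\}\bigr)^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $m:=\lceil4a^2\rceil$. Let $\xi_1,\dots,\xi_m$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean $0$, variance $1$ and a positive third moment. Add independent standard normal variables $Z'_i$, and let $q(t)$ be the ratio of the density of $(2m)^{-1/2}\sum_i(\xi_i+Z_i')$ to the standard normal density. The summands have a bounded density and exponential moments. So Richter's theorem (\cite{Ric}; see also \cite[Chapter~7]{IL}) gives, for $1\leq t=o(\sqrt m)$,
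\[
 q(t)=\exp\bigl(t^3m^{-1/2}\Lambda(t/\sqrt m)\bigr)\bigl(1+O(t/\sqrt m)\bigr),
\]
where $\Lambda$ is the Cram\'er series. Here $\Lambda(0)>0$. Consequently there are absolute constants $t_0\geq1$ and $c_2>0$ such that $q(t)\geq\exp(c_2t^3/a)$ for $t_0\leq t\leq c_2a$. If $C$ is large, this range contains the interval $J:=[t_0\vee\frac12\sqrt d,\ 2t_0\sqrt d]$.

Allow normal increments for the moment. Start with $Y\sim\N(0,(s^2-a^2)I)$, and put $u:=Y/|Y|$ and $t:=|Y|/(\sqrt2a)$. If $t\in J$, make the $m$ steps $-am^{-1/2}\xi_iu$, followed by a normal step with covariance $a^2(I-uu^\top)$. Otherwise make a normal step with covariance $a^2I$. Given $Y$, the density of $S_n+aZ$ at the origin is $\phi_{2a^2}(Y)q(t)$ in the first case and $\phi_{2a^2}(Y)$ in the second.

Let $\Prob^*$ be the probability measure with density $\phi_{2a^2}(Y)/\phi_{s^2+a^2}(0)$. Under $\Prob^*$, the variable $t^2$ is a $\chi^2_d$ variable multiplied by $(s^2-a^2)/(s^2+a^2)\in[3/5,1]$. Hence $\Prob^*(t\in J)\geq c$, uniformly in $d$. By Jensen's inequality,
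\[
 \log\frac{p_a(0)}{\phi_{s^2+a^2}(0)}\geq\E^*\bigl(1_J(t)\log q(t)\bigr)\geq cd^{3/2}/a .
\]
Finally, replace the normal steps, first the last one and then $Y$, by many small symmetric steps along eigenvectors, keeping the total covariance. The function $\phi_{a^2}$ is bounded and continuous, and the conditional density above is a bounded, almost everywhere continuous function of $Y$. By the central limit theorem, which applies to the last step uniformly in $Y$, the value $p_a(0)$ changes arbitrarily little.

(ii) To \emph{spend} a covariance matrix means to make, for each of its positive eigenvalues $\lambda$ with unit eigenvector $u$, $\lceil\lambda\rceil$ independent symmetric steps $\pm(\lambda/\lceil\lambda\rceil)^{1/2}u$. Let $\ell_j:=2^{-j}\min\{s,\sqrt d\}$, and let $j_*$ be the first index with $\ell_{j_*}\leq1$. The martingale runs through rounds $j=0,\dots,j_*$, where round $0$ is omitted if $s\leq\sqrt d$. A successful round starts and ends at the origin. After any failure, we spend all the remaining covariance and stop.

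In round $j$, first spend what is needed to make the remaining covariance equal to $\ell_j^2I$. We require the resulting position $y$ to satisfy $|y|\leq3\ell_j\sqrt d$. For $j\geq1$, we spend a trace of at most $3\ell_j^2d$, so this has probability at least $2/3$. For $j=0$, it has probability at least $(c\sqrt d/s)^d$, because the coordinates are independent simple random walks with steps of size at most $1$ and variance at most $s^2$.

Next, let $m:=\lceil3\ell_j\sqrt d\rceil$ and $p:=\ell_j^2/(4m)\leq1/12$. Make $m$ independent steps, each equal to $-y/m$ with probability $p$ and to $py/((1-p)m)$ otherwise. They use variance at most $\ell_j^2/2$ in the direction of $y$, so the next round is possible. They lead to the origin with probability at least $p^m$. Since $\ell_j\geq1/2$ in every round that is played, $m\leq5\ell_j\sqrt d$, and
\[
 p^m\geq\exp\Bigl(-5\ell_j\sqrt d\,\log\frac{20\sqrt d}{\ell_j}\Bigr)\geq\exp\bigl(-Cd(j+1)2^{-j}\bigr).
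\]
The product of these bounds over $j$ is at least $e^{-Cd}$, and so is $(2/3)^{j_*}$.

After the last round, all eigenvalues $\lambda$ of the remaining covariance are at most $1$. For each of them, with eigenvector $u$, make two symmetric steps with values in $\{0,\pm u\}$ and variance $\lambda/2$. All these steps vanish with probability at least $4^{-d}$. The total number of steps is bounded, so we can pad with zeros to a non-random length. Multiplying the probabilities gives (ii).
\end{proof}

Simply spending $s^2I$ gives $\Prob(|S_n|\leq r)\geq(c\min\{1,r/(s\sqrt d)\})^d$ for $r\geq d$. With Theorem~\ref{thm:sharp}(ii) and Corollary~\ref{cor:ball}, this shows that for all $d\geq1$, $s>0$ and $r\geq0$,
\[
 \sup_{\mathcal M(d,s)}\ \sup_{x\in\R^d}\Prob(|S_n-x|\leq r)^{1/d}\asymp\min\Bigl\{1,\frac{r+d}{s\sqrt d}\Bigr\},
\]
with absolute implied constants.

\end{document}
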